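# Optimal Call Budgets for Optimization with Many Cross-Coupled Affine Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often each of $J$ exactly whitened affine channels must be called to minimize a smooth strongly convex function, in the worst case over high-dimensional instances. The geometry is described by one number $\Xi_j$ per channel. For independent channels, it bounds the inverse sine of the Friedrichs angle between channel $j$ and the span of the others.

Put $T=\sqrt\kappa\log(1/\varepsilon)$. Assume that $\kappa\ge100$, $\varepsilon$ is small, $\Xi_j\ge4$, and the $\Xi_j$ satisfy a triangle inequality that costs no generality. Up to universal constants, expected call budgets $N_j$ are then achievable if and only if $\sum_j(\Xi_j/N_j)^2\le T^{-2}$. The lower bound covers adaptive randomized methods with free gradients and no span restriction. If the order of channel calls is fixed in advance, the condition becomes $\sum_j\Xi_j/N_j\le T^{-1}$. The optimal total counts are therefore $\Theta\big(T(\sum_j\Xi_j^{2/3})^{3/2}\big)$ and $\Theta\big(T(\sum_j\Xi_j^{1/2})^2\big)$, with constants independent of $J$.

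## 1 Introduction

Equality constraints in distributed models often come in families, each stored and applied by its own party. Optimal first-order complexities are known for one constraint matrix [2] and for consensus, coupled and mixed constraints [3, 4].

Obzherin et al. [1] call a separately accessible family a *channel*. They show that two whitened channels interact through the Friedrichs angle between their row spaces. For $J$ channels, they give an upper bound through the condition number of a sum of projectors. They also show that pairwise angles do not determine this number, and they ask for a sharp geometry when $J\ge3$.

We study this question for the whitened problem

$$
\boxed{\ \min_{x\in\mathbb R^d}F(x)\quad\text{s.t.}\quad P_jx=v_j,\qquad j=1,\dots,J,\ }\tag{1}
$$

where $P_j$ is the orthogonal projector onto the row space $U_j$ of channel $j$. We count the calls to each channel separately.

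The answer is a trade-off. Any one channel can be served with $\Theta(\Xi_jT)$ calls if the others are free, but these counts cannot all be attained together. The achievable budgets are described by

$$
M_p(N):=\Big(\sum_{j=1}^J(\Xi_j/N_j)^p\Big)^{-1/p},\qquad p\in\{1,2\}.\tag{2}
$$

**Contributions.** The statements below concern the smooth strongly convex class of Section 2, under Assumption 1.

- **The budget region for randomized methods.** The minimax relative squared error is $\exp(-\Theta(M_2(N)/\sqrt\kappa))$, up to constant prefactors. The lower bound uses a weighted tree of words.
- **The budget region for a fixed call order.** The same formula holds with $M_1$. The lower bound uses a path fitted to the given order by linear-programming duality.
- **The limit of improvement.** On this class, the multi-channel guarantee of [1] exceeds the optimal total count by a factor between $\sqrt J$ and $J^{3/2}$. Both extremes occur. When all $\Xi_j$ are equal, that guarantee is optimal among fixed-order methods.

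**Relation to prior and concurrent work.** The affine-oracle lower bounds of [1] treat two channels in a linear-span model. Lee and Sidford [5] give a lower bound for coordinate methods with uniform sampling. Li and Grigas [6] give a span-restricted bound for column blocks of a constraint matrix with a common norm bound. Woodworth and Srebro [7] separate deterministic from randomized methods for sums of equally smooth functions. None of these results gives the joint budget region for heterogeneous channels.

The lower bounds are the main contribution here. The upper bounds adapt known tools:

- The random-order projection is accelerated sketch-and-project [8] with the sampling rule of [9].
- The fixed-order projection uses the scattering variables of [10]. Zhang and Jaillet [11] already obtain multi-rate upper bounds of the form $\sum_j a_j/N_j$ for saddle problems.
- The outer iteration is close to those of [2, 6, 12].

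Our removal of the span restriction follows the idea of the block Krylov reductions in [13, 14].

**Closest asymptotic comparison.** Write $\|\Xi\|_r=(\sum_j\Xi_j^r)^{1/r}$. The table reports total single-channel calls divided by $T$. One joint-stack call of [1] counts as $J$ such calls. Each method uses $O(T)$ gradients.

| Work | call order | general $\Xi$ | all $\Xi_j=\xi$ |
|---|---|---|---|
| [1], via Proposition 3.1 | fixed | $O(J^{3/2}\lVert\Xi\rVert_2)$ | $O(J^2\xi)$ |
| **This work** | fixed | $\Theta(\lVert\Xi\rVert_{1/2})$ | $\Theta(J^2\xi)$ |
| **This work** | adaptive, randomized | $\Theta(\lVert\Xi\rVert_{2/3})$ | $\Theta(J^{3/2}\xi)$ |

## 2 Problem Class and Oracle Model

Let $U=U_1+\dots+U_J$, with orthogonal projector $P$. The feasible set $\mathcal A$ of (1) is nonempty, and $\Pi$ denotes projection onto it. The objective is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$ and constrained minimizer $x^\star$.

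As in [1], initialization is controlled by an energy. With $D_F$ the Bregman divergence, we assume

$$
2D_F(0,x^\star)+L\operatorname{dist}(0,\mathcal A)^2+L^{-1}\|\nabla F(x^\star)\|^2\le\mu R^2.\tag{3}
$$

In particular, $\|x^\star\|\le R$. The channels *have profile* $\Xi=(\Xi_1,\dots,\Xi_J)$ if every $u\in U$ can be written as

$$
u=\sum_ju_j,\qquad u_j\in U_j,\qquad\|u_j\|\le\Xi_j\|u\|.\tag{4}
$$

The problem class contains all instances, in all finite dimensions, with the given $L,\mu,R$ and profile $\Xi$.

**Oracle and accuracy conventions.** A call to channel $j$ at $x$ returns $P_jx-v_j$. A gradient call returns $\nabla F(x)$.

A method knows the class parameters, may randomize, and may query and output arbitrary points. Its total number of calls has a finite cap $Q$, which is arbitrary but independent of the instance. It *has budget* $N$ if, on every instance, it makes at most $N_j$ calls to channel $j$ in expectation. It *has fixed order* if its sequence of channel indices is one predetermined word. Its query points may still be adaptive and random.

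Let $\mathcal E_2(N)$ be the infimum, over methods with budget $N$, of the worst-case value of $\mathbb E\|\hat x-x^\star\|^2/R^2$. Let $\mathcal E_1(N)$ be the same infimum over fixed-order methods. Accuracy $\varepsilon$ means $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon^2R^2$. The letters $c,C$ denote positive universal constants.

## 3 The Multi-Channel Geometry

**Proposition 3.1 (Meaning of the profile).**

(a) Suppose the sum $U_1+\dots+U_J$ is direct. Then the smallest profile is $\Xi_j=1/\sin\theta_j$, where $\theta_j$ is the Friedrichs angle between $U_j$ and $\sum_{i\ne j}U_i$.

(b) If (4) holds and $\sum_j(\Xi_j/w_j)^2\le1$, then $\sum_jw_j^2P_j\succeq P$.

(c) Replacing $\Xi_j$ by $\min\{\Xi_j,\,1+\sum_{i\ne j}\Xi_i\}$ does not change the class.

*Proof.* For fixed $u_j$, the least value of $\|u\|$ is the distance from $u_j$ to $\sum_{i\ne j}U_i$. This gives (a). For (b), take $u\in U$ and write

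$$
\|u\|^2=\sum_j\langle u_j,P_ju\rangle\le\|u\|\sum_j\Xi_j\|P_ju\|\le\|u\|\Big(\sum_jw_j^2\|P_ju\|^2\Big)^{1/2}.
$$

Part (c) follows from $u_j=u-\sum_{i\ne j}u_i$. ∎

For two channels, $1/\sin\theta_j=(\chi_\times+\chi_\times^{-1})/2$, where $\chi_\times=\cot(\theta_j/2)$ is the cross factor of [1].

For $J$ channels, the guarantee of [1] is $O(\chi_{\times,J}T)$ joint-stack calls. Here $\chi_{\times,J}^2$ is the condition number of $\sum_jP_j$ on $U$. Part (b) gives $\chi_{\times,J}\le\sqrt J\,\|\Xi\|_2$.

**Assumption 1.** $J\ge2$, $\kappa\ge100$, and $4\le\Xi_j\le1+\sum_{i\ne j}\Xi_i$ for every $j$.

By part (c), the last inequality costs no generality.

## 4 Accelerated Method from the Multi-Channel Geometry

A *$\delta$-projection* is a possibly randomized routine $\widetilde\Pi$ such that, for every $h$,

$$
\widetilde\Pi(h)-h\in U,\qquad\mathbb E\|\widetilde\Pi(h)-\Pi h\|^2\le\delta^2\|h-\Pi h\|^2.
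$$

Appendix A constructs one of fixed order and one of random order. A sufficiently small universal $\delta$ is enough for the following iteration.

**Algorithm 1.** Set $x^{-1}=x^0=0$, $\lambda^0=0$ and $\tau=(2\kappa)^{-1/2}$. For $k=0,\dots,K-1$, compute

$$
\begin{aligned}
y^k&=x^k+\tfrac{1-\tau}{1+\tau}(x^k-x^{k-1}),&h^k&=y^k-\tfrac1{2L}\big(\nabla F(y^k)+\lambda^k\big),\\
x^{k+1}&=\widetilde\Pi(h^k),&\lambda^{k+1}&=\lambda^k+2L(h^k-x^{k+1}).
\end{aligned}
$$

Each use of $\widetilde\Pi$ has fresh randomness. Return $x^K$.

**Theorem 4.1 (Accelerated multi-channel upper bound).** Let $\kappa\ge2$, $\Xi_j\ge1$, $N_j>0$ and $p\in\{1,2\}$. Algorithm 1 has an implementation with budget $N$ and at most $M_p(N)$ gradients that satisfies

$$
\mathbb E\|x^K-x^\star\|^2\le CR^2\exp\big(-cM_p(N)/\sqrt\kappa\big).
$$

For $p=1$, it is deterministic and has fixed order.

### 4.1 Minimax optimality

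**Theorem 4.2 (Matching lower bounds).** Under Assumption 1, for $p\in\{1,2\}$ and all budgets with $N_j\ge1$,

$$
\mathcal E_p(N)\ge c\exp\big(-CM_p(N)/\sqrt\kappa\big).
$$

Gradient calls are not charged. The hard instances are quadratic, and their channels are linearly independent.

Thus, for $\varepsilon$ below a universal $\varepsilon_0$, the condition $M_p(N)\ge CT$ is sufficient and $M_p(N)\ge cT$ is necessary. In particular, budgets $N_j=a\,\Xi_jT$ for all $j$ require $a=\Omega(\sqrt J)$. Under a fixed order, they require $a=\Omega(J)$.

## 5 Total Cost and the Limit of Improvement

**Corollary 5.1 (Optimal total cost).** Let Assumption 1 hold, let $\varepsilon\le\varepsilon_0$, and let a call to channel $j$ cost $\rho_j>0$. The least worst-case expected cost of accuracy $\varepsilon$ is

$$
\Theta\Big(T\Big(\sum_j(\rho_j\Xi_j)^{2/3}\Big)^{3/2}\Big).
$$

Among fixed-order methods, it is

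$$
\Theta\Big(T\Big(\sum_j(\rho_j\Xi_j)^{1/2}\Big)^2\Big).
$$

Both costs are attained with $O(T)$ gradients.

Take unit costs. Since $\|\Xi\|_2\le\|\Xi\|_{2/3}\le J\|\Xi\|_2$, the guarantee $J^{3/2}\|\Xi\|_2T$ of [1] exceeds the optimum by a factor between $\sqrt J$ and $J^{3/2}$. Equal profiles give the factor $\sqrt J$.

For the other extreme, let $J\ge4$ and $\xi\ge J^2$. Take two lines $U_1,U_2$ whose angle has sine $1/\xi$. In an orthogonal space, take $U_j=\operatorname{span}(e_0+e_j)$ for $j\ge3$.

The sum $\sum_jP_j$ has a positive eigenvalue at most $\xi^{-2}$ and an eigenvalue at least $(J-2)/2$. Hence $J\chi_{\times,J}=\Omega(J^{3/2}\xi)$. However, these channels have profile $(\xi,\xi,4,\dots,4)$. Corollary 5.1 therefore guarantees $O(\xi T)$ calls, even with a fixed order.

## 6 Discussion and Conclusions

For independent channels, the $J$ leave-one-out Friedrichs angles determine the worst-case budget region up to universal constants. Pairwise angles are not needed for this purpose.

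The results count exactly whitened channel calls. They do not give raw matrix-product or neighbor-round bounds. The lower bounds are worst-case over the class and use very large dimension. Deterministic methods that choose their call order adaptively lie between the two laws, and we do not determine their region.

**Appendix roadmap.** Appendix A proves Theorem 4.1. Appendix B gives a common template for the hard instances. Appendices C and D prove the two cases of Theorem 4.2. Appendix E proves Corollary 5.1.

## Appendix A. Projection Routines and the Upper Bound

### A.1 Fixed-order projection

**Lemma A.1.** If $\sum_j\Xi_j/w_j\le1$, there is a deterministic fixed-order $\delta$-projection that makes at most $w_j/\delta^2$ calls to channel $j$.

*Proof.* Let $h$ be the input and put $r_j=\lceil w_j/\delta^2\rceil$. For each $j$, divide the time interval $[0,1)$ into $r_j$ equal windows. The vector $a_j(t)$ is constant on each window and equals $h$ on the first. Define

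$$
x(t)=\frac{h+\sum_j\Xi_ja_j(t)}{1+\sum_j\Xi_j},\qquad b_j(t)=2x(t)-a_j(t).
$$

At the end of each window except the last, let $\bar b$ be the mean of $b_j$ over that window. Set the next value of $a_j$ to $\bar b-2(P_j\bar b-v_j)$. Output $\int_0^1x(t)\,dt$, which is a finite sum. This uses $r_j-1$ calls to channel $j$.

Translate so that $\Pi h=0$. Then $v_j=0$ and all vectors lie in $U$. Decompose $h=\sum_ju_j$ as in (4), and put

$$
\tilde a_j=a_j+u_j/\Xi_j,\qquad\tilde b_j=b_j-u_j/\Xi_j=2x-\tilde a_j.
$$

The definition of $x$ gives $\sum_j\Xi_j(\tilde a_j-x)=x$. Therefore

$$
\sum_j\Xi_j\big(\|\tilde a_j\|^2-\|\tilde b_j\|^2\big)=4\|x\|^2.
$$

The next value of $\tilde a_j$ is the isometry $I-2P_j$ applied to the window mean of $\tilde b_j$. By Jensen's inequality, the integral of $\|\tilde a_j\|^2$ over a window is at most that of $\|\tilde b_j\|^2$ over the preceding window. Integrating and using $\|\tilde a_j(0)\|\le2\|h\|$ gives

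$$
\int_0^1\|x(t)\|^2dt\le\|h\|^2\sum_j\Xi_j/r_j\le\delta^2\|h\|^2.
$$

Jensen's inequality transfers this bound to the output. ∎

### A.2 Random-order projection

**Lemma A.2.** If $\Xi_j\ge1$ and $\sum_j(\Xi_j/w_j)^2\le1$, there is a $\delta$-projection that makes at most $(1+\log(2/\delta^2))w_j$ expected calls to channel $j$.

*Proof.* Put $\vartheta=1/\sum_jw_j\le1$ and start from $x=z=h$. In each step, set $y=(x+\vartheta z)/(1+\vartheta)$, draw $j$ with probability $\vartheta w_j$, and update

$$
g=P_jy-v_j,\qquad x^+=y-g,\qquad z^+=(1-\vartheta)z+\vartheta y-w_jg.
$$

Output $x$ after $\lceil\vartheta^{-1}\log(2/\delta^2)\rceil$ steps. This gives the stated call counts.

Translate so that $\Pi h=0$. All iterates then lie in $U$, where $\Gamma=\sum_jw_j^2P_j\succeq I$ by Proposition 3.1(b). Put $\|z\|_*^2=\langle z,\Gamma^{-1}z\rangle$. We have

$$
\mathbb E[w_jg]=\vartheta\Gamma y,\qquad\|x^+\|^2=\|y\|^2-\|g\|^2,\qquad\|w_jg\|_*\le\|g\|.
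$$

The last inequality follows from $w_j^2P_j\preceq\Gamma$. By convexity and $\|y\|_*\le\|y\|$,

$$
\begin{aligned}
\mathbb E\big[\|x^+\|^2+\|z^+\|_*^2\big]
&\le(1-\vartheta)\|z\|_*^2+(1+\vartheta)\|y\|^2-2\vartheta\langle(1-\vartheta)z+\vartheta y,y\rangle\\
&=(1-\vartheta)\big(\|z\|_*^2+\|y\|^2+2\langle x-y,y\rangle\big)\\
&\le(1-\vartheta)\big(\|z\|_*^2+\|x\|^2\big).
\end{aligned}
$$

The initial value of this potential is at most $2\|h\|^2$. ∎

### A.3 Proof of Theorem 4.1

We first show that, for a sufficiently small universal $\delta$,

$$
\mathbb E\|x^K-x^\star\|^2\le CR^2(1-\tau)^K.\tag{5}
$$

Translate so that $x^\star=0$, and put $f=D_F(\cdot,0)$. Define

$$
\tilde\lambda^k=\lambda^k+\nabla F(0)\in U,\qquad e^k=Px^k,\qquad r^k=Ph^k,
$$

$$
z^k=\frac{x^k-(1-\tau)x^{k-1}}\tau,\qquad g^k=2L(y^k-x^{k+1})=\nabla f(y^k)+\tilde\lambda^{k+1}.
$$

Then $\mathbb E\|e^{k+1}\|^2\le\delta^2\mathbb E\|r^k\|^2$ and $\lambda^{k+1}-\lambda^k=2L(r^k-e^{k+1})$. Also,

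$$
(1+\tau)y^k=x^k+\tau z^k,\qquad z^{k+1}=(1-\tau)z^k+\tau y^k-\tfrac\tau\mu g^k.
$$

**One-step inequality.** Smoothness gives, for every $u$,

$$
\begin{aligned}
f(x^{k+1})\le{}&f(u)-D_F(u,y^k)+\langle g^k,y^k-u\rangle-\tfrac1{4L}\|g^k\|^2\\
&-\tfrac L2\|x^{k+1}-y^k\|^2-\langle\tilde\lambda^{k+1},x^{k+1}-u\rangle.
\end{aligned}
$$

Combine $u=x^k$ and $u=0$ with weights $1-\tau$ and $\tau$. Use $D_F(0,y^k)\ge\frac\mu2\|y^k\|^2$, and add

$$
\tfrac\mu2\|z^{k+1}\|^2\le\tfrac\mu2(1-\tau)\|z^k\|^2+\tfrac{\mu\tau}2\|y^k\|^2-\tau\langle g^k,(1-\tau)z^k+\tau y^k\rangle+\tfrac1{4L}\|g^k\|^2.
$$

All terms containing $g^k$ cancel. For $V_k=f(x^k)+\frac\mu2\|z^k\|^2+\langle\tilde\lambda^k,e^k\rangle$, we obtain

$$
V_{k+1}\le(1-\tau)\big[V_k-D_F(x^k,y^k)+\langle\lambda^{k+1}-\lambda^k,e^k\rangle\big]-\tfrac L2\|x^{k+1}-y^k\|^2.\tag{6}
$$

**Projection errors.** Put $\omega_k=(1-\tau)^{-k}$ and $\mathcal R=\mu R^2$. Note that $\omega_{k+1}\le2\omega_k$. Define

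$$
\Sigma=\sum_{k<K}\mathbb E\big[\omega_kD_F(x^k,y^k)+\tfrac L2\omega_{k+1}\|x^{k+1}-y^k\|^2\big],
$$

$$
\Sigma_e=L\sum_{k\le K}\omega_k\mathbb E\|e^k\|^2,\qquad\Sigma_r=L\sum_{k<K}\omega_k\mathbb E\|r^k\|^2.
$$

By (3), $V_0\le\mathcal R$, $L\|e^0\|^2\le\mathcal R$ and $L\|r^0\|^2\le C\mathcal R$. For $k\ge1$, eliminating $\lambda^k$ gives

$$
h^k=y^k+x^k-y^{k-1}-\tfrac1{2L}\big(\nabla F(y^k)-\nabla F(y^{k-1})\big).
$$

Insert $\nabla F(x^k)$ and use $\|\nabla F(x)-\nabla F(y)\|^2\le2LD_F(x,y)$ to get

$$
\|r^k\|\le2\|e^k\|+\|e^{k-1}\|+\tfrac32\|x^k-y^{k-1}\|+\sqrt{D_F(x^k,y^k)/(2L)}.
$$

Hence $\Sigma_r\le C(\mathcal R+\Sigma_e+\Sigma)$. We also have $\Sigma_e\le\mathcal R+2\delta^2\Sigma_r$. For small $\delta$, these imply

$$
\Sigma_r\le C(\mathcal R+\Sigma),\qquad\Sigma_e\le C(\mathcal R+\delta^2\Sigma).
$$

**Summation.** Multiply (6) by $\omega_{k+1}$, sum, and take expectations. The terms $\langle\lambda^{k+1}-\lambda^k,e^k\rangle$ contribute at most $2(\sqrt{\Sigma_r}+\sqrt{\Sigma_e})\sqrt{\Sigma_e}$.

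Moreover, $\|\tilde\lambda^K\|\le3L\|x^K-y^{K-1}\|+\sqrt{2Lf(x^K)}$. Therefore

$$
\omega_K\mathbb E|\langle\tilde\lambda^K,e^K\rangle|\le3\sqrt{2\Sigma\Sigma_e}+\tfrac12\omega_K\mathbb Ef(x^K)+\Sigma_e.
$$

Combining these bounds gives

$$
\tfrac12\omega_K\mathbb Ef(x^K)+\Sigma\le\mathcal R+C\sqrt{(\mathcal R+\Sigma)(\mathcal R+\delta^2\Sigma)}\le\mathcal R+C\delta^{-1}\mathcal R+C\delta\Sigma.
$$

Fix $\delta$ with $C\delta\le1$. Strong convexity now proves (5).

Finally, take $w_j=N_j/M_p(N)$. Lemma A.1 or A.2 gives a $\delta$-projection with at most $C_0w_j$ expected calls to channel $j$, where $C_0\ge1$ is universal. Choose $K=\lfloor M_p(N)/C_0\rfloor$. ∎

## Appendix B. A Template for the Hard Instances

Throughout the remaining appendices, Assumption 1 holds. Put

$$
\beta_j=\tfrac14\min\Big\{\Xi_j,\sum_{i\ne j}\Xi_i\Big\},\qquad B=\sum_j\beta_j,\qquad\gamma=(\kappa-4)^{-1/2}\le\tfrac18.
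$$

The minimum changes at most one coordinate, and

$$
1\le\beta_j\le B/2,\qquad\Xi_j/5\le\beta_j\le\Xi_j/4.\tag{7}
$$

By rescaling, it suffices to treat $\mu=1$, $L=\kappa$ and $R^2=13$.

Let $\mathcal S$ be a finite set of *sites* with a root $o$. Let $A_1,\dots,A_J\in\mathbb R^{\mathcal S\times\mathcal S}$, and put $A=\sum_j\beta_jA_j$. The graph of $A_j$ joins two sites when a corresponding entry is nonzero.

For a word $\mathbf j=j_1\cdots j_n$, put $S_0=\{o\}$. Let $S_t$ be the union of the components of the graph of $A_{j_t}$ that meet $S_{t-1}$. We call $S(\mathbf j)=S_n$ the *reached set*.

**Lemma B.1 (Template).** Suppose that $\|A_j\|\le2$ for all $j$, and that $z^\star\in\mathbb R^{\mathcal S}$ satisfies

$$
z_o^\star=1,\qquad A_jz^\star\ge0\ \text{entrywise for all }j,\qquad(I+\gamma^{-2}A^\top A)z^\star=be_o,\quad0<b\le4.\tag{8}
$$

For every method and every $\zeta>0$, there is a random quadratic instance in the class, with independent channels, such that

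$$
\mathbb E\|\hat x-x^\star\|^2\ge\mathbb E\sum_{s\notin S(\mathbf j)}(z_s^\star)^2-\zeta.
$$

Here $\mathbf j$ is the word of channels that the method calls.

*Proof.* **Space and channels.** Let $X$ consist of the tuples $x=(z,y_1,\dots,y_J)$ of vectors in $\mathbb R^{\mathcal S}$. Write $|\cdot|$ for the standard norm and put $\eta=\sum_j\beta_jy_j$. Give $X$ the Euclidean norm

$$
\|x\|^2=|z|^2+\sum_j|y_j|^2+|\eta|^2.
$$

Channel $j$ is the constraint $y_j=A_jz$. Each $u_j\in U_j$ represents a functional $\phi_j^\top(y_j-A_jz)$, so $\|u_j\|\le\sqrt5\,|\phi_j|$.

Test $u=\sum_ju_j$ on the vector whose only nonzero block is $y_j=\phi_j$. This gives $|\phi_j|\le\sqrt{1+\beta_j^2}\,\|u\|$. The channels are therefore independent, and

$$
\|u_j\|\le\sqrt{10}\,\beta_j\|u\|\le\Xi_j\|u\|.
$$

**Objective.** Put $\xi_{j,s}=(A_jz^\star)_s/(Az^\star)_s$, with $0/0=0$. Nonnegativity and $\beta_j\ge1$ give $\sum_j\xi_{j,s}^2\le1$. Define

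$$
\langle x,Hx\rangle=|z|^2+\gamma^{-2}|\eta|^2+2\sum_{j,s}(y_{j,s}-\xi_{j,s}\eta_s)^2,\qquad F(x)=\tfrac12\langle x,Hx\rangle-bz_o.
$$

The inequality $(a+a')^2\le2a^2+2a'^2$ gives both bounds in $I\preceq H\preceq\kappa I$.

On the feasible set, $F$ equals $\frac12(|z|^2+\gamma^{-2}|Az|^2)-bz_o$ plus a nonnegative term that vanishes at $z^\star$. By (8), the solution is $x^\star=(z^\star,A_1z^\star,\dots,A_Jz^\star)$.

The origin is feasible, and $2D_F(0,x^\star)=\langle x^\star,Hx^\star\rangle=b$. Also, $\|\nabla F(x^\star)\|^2\le2\kappa b+2b^2$. Thus (3) holds with $R^2=13$.

**Locality.** Let $X_S$ be the vectors supported on the sites in $S$. Different sites are orthogonal, and $H$ preserves every $X_S$. The space $U_j$ splits orthogonally over the components of the graph of $A_j$. Hence $P_{j_t}X_{S_{t-1}}\subset X_{S_t}$.

**Arbitrary queries.** Work in $X\otimes\mathbb R^\nu$ with Hessian $H\otimes I$, projectors $P_j\otimes I$, and linear term $-b\,e_o\otimes e_1$. Rotate this instance by a Haar orthogonal matrix $O$. It remains in the class, with solution $O(x^\star\otimes e_1)$.

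Condition on the method's coins. Reveal $O$ on a growing subspace $Y$, initially $\operatorname{span}(e_o\otimes e_1)$. Conditionally on the revealed information, $O$ is a uniform isometry from $Y^\perp$ to $(OY)^\perp$. Process a query $x$ in two steps, each of which preserves this property.

1. Reveal $O^\top x$ and add it to $Y$. Its component in $Y^\perp$ is uniform on a sphere. It can therefore be generated by rescaling the projection onto $Y^\perp$ of a fresh standard Gaussian vector.
2. Add $(H\otimes I)O^\top x$ or $(P_j\otimes I)O^\top x$ to $Y$, according to the oracle called. Reveal its image under $O$. This determines the answer.

Apply the first step to the output as well.

Draw the $Q+1$ Gaussian vectors in advance and view them as $\dim X\times\nu$ matrices. Their rows span a rotation-invariant random subspace $W\subset\mathbb R^\nu$ of dimension at most $(Q+1)\dim X$. Induction and locality give

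$$
O^\top\hat x\in X_{S(\mathbf j)}\otimes e_1+X\otimes W.
$$

Project the error onto $X_{S(\mathbf j)}^\perp\otimes W^\perp$. Its squared norm is at least

$$
(1-\|P_We_1\|^2)\sum_{s\notin S(\mathbf j)}(z_s^\star)^2.
$$

Finally, $\mathbb E\|P_We_1\|^2\le(Q+1)\dim X/\nu$. Take $\nu$ large. ∎

## Appendix C. The Lower Bound for Randomized Methods

### C.1 Random words are hard to match

For a word $\mathbf j$, let $n_j$ be its number of letters $j$. For a positive probability vector $q$, put

$$
\mathcal H_q(n_1,\dots,n_J)=\Big(\sum_j\frac{q_j}{n_j+1}\Big)^{-1}.
$$

This weighted harmonic mean is increasing and concave in the counts.

**Lemma C.1.** Draw $\omega_1,\omega_2,\dots$ independently from $q$. Let $\ell$ be the first length for which $\omega_1\cdots\omega_\ell$ is not a subsequence of $\mathbf j=j_1\cdots j_n$. Then $\mathbb E\ell\le2\mathcal H_q(n_1,\dots,n_J)$.

*Proof.* For $0\le t\le n$, let $V(t)$ be the corresponding expectation for the suffix $j_{t+1}\cdots j_n$. Put $V(n+1)=0$. Then $\Delta_t=V(t)-V(t+1)\ge0$.

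Let $\operatorname{nx}_j(t)$ be the first occurrence of $j$ after position $t$, or $n+1$ if there is none. Greedy matching gives $V(t)=1+\sum_jq_jV(\operatorname{nx}_j(t))$. Equivalently,

$$
1=\sum_jq_j\sum_{t\le t'<\operatorname{nx}_j(t)}\Delta_{t'}.
$$

The set $\{0,\dots,n\}$ splits into $n_j+1$ intervals $I$ on which $\operatorname{nx}_j$ is constant. Multiply the identity by $\Delta_t$ and sum over $t$. Cauchy–Schwarz gives

$$
V(0)=\sum_jq_j\sum_I\sum_{\substack{t,t'\in I\\t\le t'}}\Delta_t\Delta_{t'}\ge\frac12\sum_jq_j\sum_I\Big(\sum_{t\in I}\Delta_t\Big)^2\ge\frac{V(0)^2}2\sum_j\frac{q_j}{n_j+1}.
$$

Since $V(0)=\mathbb E\ell$, the claim follows. ∎

### C.2 The tree of words

**Proposition C.2.** Fix a positive probability vector $q$, and put $\sigma=(\sum_jq_j^2/\beta_j^2)^{1/2}$. For every method and every $\zeta>0$, some random instance in the class satisfies

$$
\mathbb E\|\hat x-x^\star\|^2\ge\tfrac13\exp\big(-48\gamma\sigma\mathcal H_q(\bar n)\big)-\zeta.\tag{9}
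$$

Here $\bar n_j$ is the expected number of calls to channel $j$ on that random instance.

*Proof.* Note that $1/B\le\sigma\le1$.

**Sites and edges.** Each word $\omega$ of length at most $Q+1$ gives a *fork* $[\omega]$. Each such nonempty word also gives a *relay* $\langle\omega\rangle$. Both sites have weight $\pi_s=\prod_iq_{\omega_i}$. The root is the empty fork. There are two kinds of edges:

- The edge $[\omega]\to\langle\omega j\rangle$ belongs only to channel $j$, with share $g_j=q_j$.
- The edge $\langle\omega j\rangle\to[\omega j]$ belongs to every channel $i\ne j$, with share $g_i=\beta_i/(B-\beta_j)$.

Write $\hat s$ for the parent of $s$. The shares on the edge $\hat s\to s$ sum to $\pi_s/\pi_{\hat s}$. Each channel owns at most one outgoing edge at each site.

**Damping and masses.** Put $\alpha=3\gamma\sigma$. For a nonroot fork, set $\alpha_s=\alpha$. For a relay with last letter $j$, set

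$$
\alpha_s=\frac\alpha2\Big(1+\frac{q_j}{\beta_j^2\sigma^2}\Big).
$$

Since $q_j/\beta_j\le\sigma\le1$ and $\beta_j\ge1$, we have $\alpha_s\le3\gamma\le1/2$. At every nonleaf site, the $\pi$-weighted mean of $\alpha_s$ over its children is $\alpha$.

Define $Z_o=1$ and $Z_s=(1-\alpha_s)Z_{\hat s}$. Define masses by $m_o=\alpha/\gamma^2$ and

$$
m_s=\frac{m_o\alpha_s}{1-\alpha_s}\quad\text{at other nonleaf sites},\qquad m_s=\frac{m_o}{1-\alpha_s}\quad\text{at leaves}.
$$

Because $m_o\alpha=9\sigma^2$, every site has $m_s\ge4\sigma^2$. A relay with last letter $j$ also has $m_s\ge q_j/\beta_j^2$.

**Matrices.** Write $\tilde z_s=z_s/\sqrt{\pi_sm_s}$. If channel $i$ owns $\hat s\to s$ with share $g_i$, set

$$
(A_iz)_{\hat s}=\sqrt{\pi_{\hat s}}\,\frac{g_i}{\beta_i}(\tilde z_{\hat s}-\tilde z_s).
$$

All other rows are zero. The two entries of this row have absolute values

$$
\frac{g_i}{\beta_i\sqrt{m_{\hat s}}}\qquad\text{and}\qquad\frac{g_i}{\beta_i\sqrt{m_s\pi_s/\pi_{\hat s}}}.
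$$

On an edge of the first kind, these are at most $\sigma/\sqrt{m_{\hat s}}\le1$ and $\sqrt{q_i}/(\beta_i\sqrt{m_s})\le1$. On an edge of the second kind, $g_i/\beta_i\le2/B\le2\sigma$ by (7), so both are again at most one. Every row and column has at most two nonzero entries. Hence $\|A_i\|\le2$.

**Solution.** Take $z_s^\star=\sqrt{\pi_sm_s/m_o}\,Z_s$. Then $z_o^\star=1$ and $A_iz^\star\ge0$. At a nonleaf site,

$$
(Az)_s=\sqrt{\pi_s}\Big(\tilde z_s-\sum_{s'\text{ child of }s}\frac{\pi_{s'}}{\pi_s}\tilde z_{s'}\Big),\qquad(Az^\star)_s=\alpha\sqrt{\pi_s/m_o}\,Z_s.
$$

Consequently, at every site,

$$
\gamma^{-2}(A^\top Az^\star)_s=\sqrt{\pi_sm_o/m_s}\,\big(Z_s\mathbf 1_{s\text{ nonleaf}}-Z_{\hat s}\mathbf 1_{s\ne o}\big).
$$

By the choice of masses, this equals $-z_s^\star$ for $s\ne o$. It equals $1$ at the root. Thus (8) holds with $b=2$.

**Mass of a subtree.** For $s\ne o$, the sum of $(z^\star_{s'})^2$ over $s$ and its descendants is at least $\frac13\pi_sZ_{\hat s}^2$. At a leaf, the sum is $(1-\alpha_s)\pi_sZ_{\hat s}^2$. At any other site, induction gives the factor

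$$
\alpha_s(1-\alpha_s)+\tfrac13(1-\alpha_s)^2=\tfrac13(1-\alpha_s)(1+2\alpha_s)\ge\tfrac13.
$$

**Unreached mass.** Every component of the graph of $A_i$ lies in a set of the form $\{\langle\omega\rangle,[\omega],\langle\omega i\rangle\}$. By induction, the word labelling any reached site is a subsequence of $\mathbf j$.

Fix $\mathbf j$, and take $\omega$ and $\ell\le Q+1$ as in Lemma C.1. The subtrees rooted at the possible relays $\langle\omega_1\cdots\omega_\ell\rangle$ are disjoint and unreached. Each such relay $s$ occurs with probability $\pi_s$. Since $Z$ decreases down the tree,

$$
\sum_{s\notin S(\mathbf j)}(z_s^\star)^2\ge\tfrac13\mathbb E_\omega Z^2_{[\omega_1\cdots\omega_\ell]}.
$$

Each letter contributes two damping factors, and each corresponding $\alpha_s$ has mean $\alpha$. Use $\log(1-a)\ge-2a$ for $a\le1/2$, Wald's identity, Jensen's inequality and Lemma C.1. These give

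$$
\mathbb E_\omega Z^2_{[\omega_1\cdots\omega_\ell]}\ge e^{-8\alpha\mathbb E\ell}\ge\exp\big(-48\gamma\sigma\mathcal H_q(n_1,\dots,n_J)\big).
$$

The right side is convex in the counts. Lemma B.1 and Jensen's inequality now prove (9). ∎

### C.3 Proof of Theorem 4.2 for $p=2$

Choose $q_j$ proportional to $\beta_j^2/(N_j+1)$. Since $\bar n_j\le N_j$, (7) and $N_j\ge1$ give

$$
\sigma\mathcal H_q(\bar n)\le\sigma\mathcal H_q(N)=\Big(\sum_j\frac{\beta_j^2}{(N_j+1)^2}\Big)^{-1/2}\le10M_2(N).
$$

Apply Proposition C.2 and let $\zeta\to0$. ∎

## Appendix D. The Lower Bound for a Fixed Order

Fix the word $j_1\cdots j_n$, with $n_j$ letters $j$. If it is empty, add one call. We route a unit flow through the channels so that channel $j_t$ carries none of it at position $t$.

### D.1 A slowly varying flow

**Lemma D.1.** There are probability vectors $f(1),\dots,f(n)\in\mathbb R^J$ with $f_{j_t}(t)=0$ such that

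$$
m_t:=\max_j\frac{|f_j(t+1)-f_j(t)|}{\beta_j}\qquad\text{satisfies}\qquad\sum_{t=1}^{n-1}m_t\le20\Big(\sum_j\frac{\beta_j}{n_j+1}\Big)^{-1}.
$$

*Proof.* Let $\Lambda$ be the minimum of $\sum_tm_t$, and assume $\Lambda>0$. We have

$$
m_t=\max\Big\{\langle\phi(t),f(t)-f(t+1)\rangle:\ \sum_j\beta_j|\phi_j(t)|\le1\Big\}.
$$

Put $\phi(0)=\phi(n)=0$, sum by parts, and apply the minimax theorem. For some admissible $\phi$, this gives

$$
\Lambda=\sum_{t=1}^n\Delta_t,\qquad\Delta_t=\min_{j\ne j_t}\big(\phi_j(t)-\phi_j(t-1)\big).
$$

Weighting the increments by $\beta_j$ shows that $\Delta_t(B-\beta_{j_t})\le2$. Hence $\Delta_t\le4/B$.

Let $s_t=\Delta_1+\dots+\Delta_t$, with $s_0=0$. For $u\in(0,\Lambda]$, let $t(u)$ be the first $t$ with $s_t\ge u$. Then $t(u)$ is nondecreasing and $0\le s_{t(u)}-u\le4/B$. The functions

$$
\varphi_j(u)=\phi_j(t(u))-s_{t(u)}+u
$$

therefore satisfy $\sum_j\beta_j|\varphi_j(u)|\le5$.

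The sequence $\phi_j(t)-s_t$ can decrease only at steps with $j_t=j$. Thus $(0,\Lambda]$ splits into at most $n_j+1$ intervals on which $\varphi_j(u)-u$ is nondecreasing. On such an interval of length $l$, pairing $u$ with $u+l/2$ gives $\int|\varphi_j|\ge l^2/4$. By Cauchy–Schwarz,

$$
5\Lambda\ge\sum_j\beta_j\int_0^\Lambda|\varphi_j(u)|\,du\ge\frac{\Lambda^2}4\sum_j\frac{\beta_j}{n_j+1}.
$$

Dividing by $\Lambda$ completes the proof. ∎

### D.2 Proof of Theorem 4.2 for $p=1$

Take sites $0,\dots,n$ with root $0$. *Cut $t$* separates $\{0,\dots,t-1\}$ from the remaining sites.

With $f$ and $m_t\le1$ from Lemma D.1, put $\alpha_t=4\gamma m_t\le1/2$. Define

$$
E_1=1,\qquad E_{t+1}=(1-\alpha_t)E_t\quad(1\le t<n),\qquad E_{n+1}=0.
$$

Set $z_0^\star=1$ and $z_t^\star=\sqrt{E_t-E_{t+1}}$ for $1\le t\le n$. Put $G_j(t)=f_j(t)E_t$ for $1\le t\le n$, and $G_j(0)=G_j(n+1)=0$. We claim that

$$
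2\gamma|G_j(t+1)-G_j(t)|\le\beta_j(z_t^\star)^2\qquad(0\le t\le n).\tag{10}
$$

For $t\in\{0,n\}$, the difference is at most $(z_t^\star)^2$. For the other $t$, the left side is at most

$$
2\gamma E_t(\beta_jm_t+\alpha_t)=(\beta_j/2+2\gamma)(z_t^\star)^2.
$$

Both cases give (10).

Define $\psi_j(t)=2\gamma(G_j(t+1)-G_j(t))/z_t^\star$, with value zero when $z_t^\star=0$. The cuts $t$ with $j_t=j$ split the sites into intervals $I$. Since $G_j$ vanishes at both ends of each interval, telescoping and (10) give

$$
\langle\psi_{j,I},z_I^\star\rangle=0,\qquad|\psi_{j,I}|\le\beta_j|z_I^\star|.
$$

Here a subscript $I$ denotes restriction to $I$. Set

$$
A_j=\frac\gamma B\,\mathrm{Id}+\sum_{I:\,z_I^\star\ne0}\frac{z_I^\star\psi_{j,I}^\top}{\beta_j|z_I^\star|^2}.
$$

Then $\|A_j\|\le2$ and $A_jz^\star=(\gamma/B)z^\star\ge0$. Using $\sum_jG_j(t)=E_t$ for $t\ge1$, we obtain

$$
Az^\star=\gamma z^\star,\qquad A^\top z^\star=\gamma z^\star+\sum_j\psi_j=-\gamma z^\star+4\gamma e_0.
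$$

Thus (8) holds with $b=4$.

The graph of $A_{j_t}$ does not cross cut $t$. By induction, $S_t\subset\{0,\dots,t-1\}$ for $t\ge1$. Site $n$ is therefore unreached, and

$$
(z_n^\star)^2=\prod_{t<n}(1-\alpha_t)\ge\exp\Big(-160\gamma\Big(\sum_j\frac{\beta_j}{n_j+1}\Big)^{-1}\Big)\ge e^{-1600\gamma M_1(N)}.
$$

Lemma B.1 completes the proof. ∎

## Appendix E. Proof of Corollary 5.1

Put $r=p/(p+1)$. Hölder's inequality gives

$$
\sum_j\rho_jN_j\ge M_p(N)\Big(\sum_j(\rho_j\Xi_j)^r\Big)^{1/r},
$$

with equality when $N_j\propto(\Xi_j^p/\rho_j)^{1/(p+1)}$. Taking this allocation with $M_p(N)=CT$ in Theorem 4.1 proves both upper bounds.

For a fixed-order method, apply Theorem 4.2 with $N_j=n_j+1$. This gives

$$
\sum_j\rho_j(n_j+1)\ge cT\Big(\sum_j(\rho_j\Xi_j)^{1/2}\Big)^2.
$$

A general method may allocate its calls differently on different instances, so we use Proposition C.2 directly. Choose $q_j\propto\rho_j^{1/3}\beta_j^{4/3}$. Cauchy–Schwarz gives

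$$
\sigma\mathcal H_q(\bar n)\le\frac{\sigma\sum_j\rho_j(\bar n_j+1)}{\big(\sum_j\sqrt{q_j\rho_j}\big)^2}=\frac{\sum_j\rho_j(\bar n_j+1)}{\big(\sum_j(\rho_j\beta_j)^{2/3}\big)^{3/2}}.
$$

By (9) with $\zeta=\varepsilon^2$, accuracy $\varepsilon$ forces the left side to be at least $cT$.

In both cases, the extra term satisfies $\sum_j\rho_j\le(\sum_j(\rho_j\Xi_j)^r)^{1/r}$. It is absorbed when $\varepsilon_0$ is sufficiently small. ∎
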